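\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\f}{\mathfrak{f}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}

\title{An elementary method of reconstruction from one X-ray hologram at any
Fresnel number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Palamodov showed that, in the linearized model of phase
contrast imaging, the phase shift and the attenuation of a compactly
supported object can be found explicitly from one hologram. His proof rests
on specially constructed entire functions of sine-type. It is shown here that
polynomials can take their place. The proof then reduces to Rolle's theorem,
is the same for all Fresnel numbers, and gives a truncation error that
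decreases factorially.

\textbf{AMS} subject classification 78A46 41A05

\section{Introduction}

In the contrast transfer function (CTF) model one hologram mixes two unknown
functions, the phase shift and the attenuation. Maretzke \cite{Mar} proved
that it determines both if they have compact support. Stability of the
inversion was obtained in \cite{MH} through the spectral theory of a truncated
Fourier transform. An explicit reconstruction is due to Palamodov
\cite[Theorem 3.1]{Pa}; see also \cite{Pa2}.\footnote{All comparisons below
refer to the preprint \cite{Pa}. Only the abstract of \cite{Pa2} was
available to me.} He used the fact that the unknowns separate on certain
circles in the frequency plane, and interpolated from these circles along
lines through the origin. Both ideas are kept here. His interpolation requires
a \textit{generating function}, an entire function of sine-type whose zeros
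are radii of such circles. The proof uses a lower bound for sine-type
functions quoted from \cite{Y}, contour integration, and a construction of
generating functions at odd Fresnel numbers.

The observation of this note is that none of these three steps is needed if
\textit{all} the circles are used. The radius of the $n$-th circle is only of
order $\sqrt{n}$, so the ordinary Lagrange polynomials converge, by Cauchy's
remainder estimate. That estimate is classical \cite[Section 3.1]{D}, as is
polynomial interpolation of band-limited functions \cite{RB}, \cite{TW}; what
is proposed here is its application to the CTF model. The whole proof of
Palamodov's theorem, without its hypothesis on a generating function, is in
Sections 3 and 4. Section 5 treats the attenuation. Sections 6 and 7 are
complements on which the proof does not depend.

\section{CTF-model}

Coordinates are scaled so that the projection of the sample lies in the disc
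$\Omega=\{y\in\mathbb{R}^{2}:|y|\leq1/2\}$. The Fourier transform is
\[
\hat{a}(\eta)=F(a)(\eta)=\int\exp(-2\pi i\langle\eta,y\rangle)\,a(y)\,
\mathrm{d}y .
\]
At Fresnel number $\f>0$, propagation to the detector is the Fourier
multiplier $\mathcal{D}$ with symbol $\exp(-i\pi|\eta|^{2}/\f)$. To first
order in $\psi=\mu+i\varphi$, the intensity $|\mathcal{D}(\exp\psi)|^{2}$
equals $1+2\Psi$ with $\Psi=\re\mathcal{D}(\psi)$, that is,
\begin{equation}
\hat{\Psi}(\eta)=\cos\left(\frac{\pi|\eta|^{2}}{\f}\right)\hat{\mu}(\eta)
+\sin\left(\frac{\pi|\eta|^{2}}{\f}\right)\hat{\varphi}(\eta). \label{ctf}
\end{equation}
As in \cite[Section 3]{Pa}, $\varphi$ is called the phase shift and $\mu$ the
attenuation. From now on only (\ref{ctf}) is used, and $\varphi,\mu$ are
arbitrary real or complex functions in $L_{2}(\mathbb{R}^{2})$ supported by
$\Omega$. They are integrable, so $\hat{\varphi}$, $\hat{\mu}$ and
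$\hat{\Psi}$ are continuous and have well-defined point values.

\section{Reconstruction of the phase shift}

\textbf{Definition.} For $l\geq0$ and $n\geq1$ put
\[
\lambda_{l}=\sqrt{\f\,(l+1/2)},\qquad
Z_{n}(t)=\prod_{l=0}^{n-1}\left(t^{2}-\lambda_{l}^{2}\right),
\]
and let $l(\lambda)=l$ for $\lambda=\pm\lambda_{l}$. Write $\eta=t\theta$,
where $t=|\eta|$ and $\theta$ is a unit vector (any one if $\eta=0$), and set
\begin{equation}
\Phi_{n}(\eta)=\sum_{Z_{n}(\lambda)=0}(-1)^{l(\lambda)}\,
\hat{\Psi}(\lambda\theta)\,\frac{Z_{n}(t)}{(t-\lambda)Z_{n}^{\prime}(\lambda)}.
\label{phi}
\end{equation}
Each fraction is a polynomial in $t$, and $\Phi_{n}$ depends on the data
$\Psi$ only.

\begin{theorem}
\label{T}Let $\f>0$ be arbitrary, let $\varphi,\mu\in L_{2}(\mathbb{R}^{2})$
be supported by $\Omega$, and let $\Psi$ be given by (\ref{ctf}). Then
\begin{equation}
\left|\hat{\varphi}(\eta)-\Phi_{n}(\eta)\right|\leq\varepsilon_{n}:=
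\frac{(\pi^{2}\f)^{n}}{n!}\,\|\varphi\|_{L_{1}}
\qquad\text{for }|\eta|^{2}\leq\f n. \label{err}
\end{equation}
In particular $\Phi_{n}\rightarrow\hat{\varphi}$ uniformly on bounded sets,
and the phase shift is given explicitly by
\begin{equation}
\varphi(y)=\lim_{n\rightarrow\infty}\int_{|\eta|^{2}\leq\f n}
\exp(2\pi i\langle\eta,y\rangle)\,\Phi_{n}(\eta)\,\mathrm{d}\eta
\qquad\text{in }L_{2}(\mathbb{R}^{2}). \label{inv}
\end{equation}
\end{theorem}

The only tool is Cauchy's estimate, whose proof is recalled in Section 4.

\begin{lemma}
\label{L}Let $Q$ be a monic polynomial of degree $N$ with $N$ distinct real
zeros, and let $g:\mathbb{R}\rightarrow\mathbb{C}$ be of class $C^{N}$. If $p$
is the polynomial of degree less than $N$ that agrees with $g$ at these zeros,
then
\[
|g(t)-p(t)|\leq\frac{|Q(t)|}{N!}\,\sup_{\mathbb{R}}\left|g^{(N)}\right|,
\qquad t\in\mathbb{R}.
\]
\end{lemma}

\textit{Proof of Theorem.} Fix $\theta$ and let
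\begin{equation}
g(t)=\hat{\varphi}(t\theta)=\int_{\Omega}\exp(-2\pi it\langle\theta,y\rangle)
\,\varphi(y)\,\mathrm{d}y. \label{g}
\end{equation}
Since $|2\pi\langle\theta,y\rangle|\leq\pi$ on $\Omega$, differentiation under
the integral sign gives $|g^{(2n)}|\leq\pi^{2n}\|\varphi\|_{L_{1}}$ on
$\mathbb{R}$.

At $\eta=\pm\lambda_{l}\theta$ the cosine in (\ref{ctf}) is $0$ and the sine is
$(-1)^{l}$. Hence $g(\lambda)=(-1)^{l(\lambda)}\hat{\Psi}(\lambda\theta)$ at
the $2n$ zeros of $Z_{n}$, and (\ref{phi}) is the Lagrange polynomial of $g$
with these nodes. If $t^{2}\leq\f n$, then $t^{2}$ and
$\lambda_{0}^{2},\dots,\lambda_{n-1}^{2}$ all lie in $[0,\f n]$, so
$|Z_{n}(t)|\leq(\f n)^{n}$. Lemma \ref{L} and the inequality
$(2n)!\geq n^{n}\,n!$ yield
\[
\left|\hat{\varphi}(\eta)-\Phi_{n}(\eta)\right|
\leq\frac{(\f n)^{n}\,\pi^{2n}}{(2n)!}\,\|\varphi\|_{L_{1}}
\leq\varepsilon_{n},
\]
which is (\ref{err}). By Plancherel's theorem, the squared $L_{2}$ distance
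between $\varphi$ and the integral in (\ref{inv}) is at most
\[
\pi\f n\,\varepsilon_{n}^{2}+\int_{|\eta|^{2}>\f n}|\hat{\varphi}(\eta)|^{2}
\,\mathrm{d}\eta ,
\]
and both terms tend to zero. $\square$

\section{Interpolation by polynomials}

\textit{Proof of Lemma \ref{L}.} There is nothing to prove if $Q(t)=0$.
Otherwise put $\kappa=(g(t)-p(t))/Q(t)$. After multiplying $g$ and $p$ by a
constant of modulus one, we may assume that $\kappa\geq0$. The real function
$\re(g-p)-\kappa Q$ vanishes at $t$ and at the $N$ zeros of $Q$. By Rolle's
theorem, applied $N$ times, its $N$-th derivative $\re g^{(N)}-\kappa N!$ has a
zero. Therefore $\kappa\leq\sup|g^{(N)}|/N!$. $\square$

\section{Reconstruction of the attenuation}

On the circle $|\eta|^{2}=\f l$ the sine in (\ref{ctf}) is $0$ and the cosine
is $(-1)^{l}$. Accordingly, put
\[
W_{n}(t)=\prod_{l=1}^{n}\left(t^{2}-\f l\right),\qquad
M_{n}(\eta)=\sum_{W_{n}(\lambda)=0}(-1)^{\lambda^{2}/\f}\,
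\hat{\Psi}(\lambda\theta)\,\frac{W_{n}(t)}{(t-\lambda)W_{n}^{\prime}(\lambda)}.
\]
The sum is the Lagrange polynomial of $\hat{\mu}(t\theta)$ at the $2n$ simple
zeros of $W_{n}$, and again $|W_{n}(t)|\leq(\f n)^{n}$ for $t^{2}\leq\f n$. No
other property of the nodes was used in Section 3.

\begin{conclusion}
For every $\f>0$, (\ref{err}) and (\ref{inv}) hold with $\mu$ and $M_{n}$ in
place of $\varphi$ and $\Phi_{n}$. Thus both unknowns in (\ref{ctf}) are found
explicitly from one hologram.
\end{conclusion}

\section{Generating functions at arbitrary $\f$}

The reconstruction is now complete. For comparison, we show that the
particular series of \cite{Pa} can also be obtained briefly, and at every
$\f>0$.

\textbf{Definition.} An entire function $Z$ is \textit{generating} at $\f$ if
its zeros are simple, lie among the numbers $\pm\lambda_{l}$, and are at
mutual distances at least some $c>0$, and if for some $A,B,H>0$
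\begin{equation}
|Z(z)|\leq Ae^{\pi|\im z|}\ \text{ for all }z,\qquad
|Z(z)|\geq Be^{\pi|\im z|}\ \text{ for }|\im z|\geq H. \label{sine}
\end{equation}
Conditions (\ref{sine}) say that $Z$ is of sine-type.\footnote{The usual
definition \cite{LO} asks for exponential type and for both bounds outside a
strip; the upper bound then extends to the strip by the
Phragm\'{e}n--Lindel\"{o}f principle. The range $|\im z|\leq H$ printed in
\cite{Pa} is a misprint, since it excludes real zeros.}

\begin{proposition}
(a) If $Z$ is generating at $\f$ and $\Lambda$ is its zero set, then
\[
\hat{\varphi}(t\theta)=\lim_{R\rightarrow\infty}
\sum_{\lambda\in\Lambda,\ |\lambda|<R}(-1)^{l(\lambda)}\,
\hat{\Psi}(\lambda\theta)\,\frac{Z(t)}{(t-\lambda)Z^{\prime}(\lambda)}
\]
uniformly for unit vectors $\theta$ and bounded real $t$.

(b) A generating function exists at every $\f>0$.
\end{proposition}

Part (a) follows the classical residue argument, as in \cite{Pa}, with
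Harnack's inequality in place of the lemma quoted there from \cite{Y}. In (b)
we move the zeros of $\cos\pi z$ slightly; such perturbations are studied in
general in \cite{LO}.

\textit{Proof.} (a) Call $x\in\mathbb{R}$ admissible if its distance from
$\Lambda$ is at least $c/2$. For such $x$, the function
$v=\log(Ae^{\pi(H+1)}/|Z|)$ is harmonic and nonnegative in the rectangle
$|\re z-x|<c/2$, $|\im z|<H+1$, and $v(x+iH)\leq\pi+\log(A/B)$. Harnack's
inequality bounds $v$ on the segment $[x-iH,x+iH]$ independently of $x$.
Together with (\ref{sine}), this gives $\delta>0$ such that
$|Z(x+ih)|\geq\delta e^{\pi|h|}$ for all admissible $x$ and real $h$.

The function $g$ in (\ref{g}) is entire. Chords of $\Omega$ have length at
most $1$, so for all real $x$ and $h\neq0$ the Cauchy--Schwarz inequality gives
\[
|g(x+ih)|\leq\|\varphi\|_{L_{2}}
\Big(\int_{-1/2}^{1/2}e^{4\pi hr}\,\mathrm{d}r\Big)^{1/2}
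\leq\|\varphi\|_{L_{2}}\,|h|^{-1/2}e^{\pi|h|}.
\]
Thus $|g/Z|\leq C|\im z|^{-1/2}$ on vertical lines through admissible points
and for $|\im z|\geq H$. Let $t\notin\Lambda$ and take admissible points
$x_{-}<t<x_{+}$. Integrate $g(z)/((z-t)Z(z))$ around the rectangle
$x_{-}\leq\re z\leq x_{+}$, $|\im z|\leq K$, and let $K\rightarrow\infty$. The
integrals over the horizontal sides tend to zero. A vertical side at distance
$d$ from $t$ contributes at most
$C\int_{\mathbb{R}}|h|^{-1/2}(d^{2}+h^{2})^{-1/2}\mathrm{d}h=C_{1}d^{-1/2}$.
The residue theorem and the bound $|Z(t)|\leq A$ give
\[
\Big|g(t)-\sum_{\lambda\in\Lambda\cap(x_{-},x_{+})}
\frac{g(\lambda)Z(t)}{(t-\lambda)Z^{\prime}(\lambda)}\Big|
\leq AC_{1}\left((t-x_{-})^{-1/2}+(x_{+}-t)^{-1/2}\right).
\]
By continuity this holds also for $t\in\Lambda$, and $C_{1}$ does not depend
on $\theta$. For large $R$, separation of the zeros allows us to choose
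$x_{\pm}$ within $c/2$ of $\pm R$ so that the sum runs exactly over
$|\lambda|<R$. It remains to substitute
$g(\lambda)=(-1)^{l(\lambda)}\hat{\Psi}(\lambda\theta)$.

(b) The integers $l_{k}=\lfloor k\max\{1,(k+1)/\f\}\rfloor$, $k\geq0$, are
strictly increasing. Put $\nu_{k}=\lambda_{l_{k}}$ and $a_{k}=k+1/2$. Then
$|\nu_{k}^{2}-a_{k}^{2}|\leq D$ for some constant $D$. Hence
$\nu_{k}-a_{k}\rightarrow0$, and the distinct points $\pm\nu_{k}$ are
separated. Define
\[
Z(z)=P(z)\cos\pi z,\qquad
P(z)=\prod_{k\geq0}\frac{z^{2}-\nu_{k}^{2}}{z^{2}-a_{k}^{2}}.
\]
The product converges locally uniformly off the points $\pm a_{k}$, and
$|P-1|\leq e^{DS}-1$, where
\[
S(z)=\sum_{k\geq0}\frac{1}{|z^{2}-a_{k}^{2}|}
\leq\frac{1}{2}\sum_{j\in\mathbb{Z}}\frac{1}{|z-j-1/2|^{2}}.
\]
The denominators cancel the zeros of the cosine, so $Z$ is entire and has
exactly the simple zeros $\pm\nu_{k}$. The last sum tends to zero uniformly as
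$|\im z|\rightarrow\infty$, which gives the lower bound in (\ref{sine}). It is
bounded on the set where $|\im z|\geq1$ or $\re z\in\mathbb{Z}$. This gives
the upper bound on that set, and the maximum principle gives it in the
remaining rectangles. $\square$

\textbf{Remark.} The same proof gives the series for $\hat{\mu}$. One takes
zeros with $\lambda^{2}/\f$ an integer and signs $(-1)^{\lambda^{2}/\f}$, and
in (b) one puts $\nu_{k}^{2}=\f\,(l_{k}+1)$.

\section{Series form and data error}

In the variable $s=t^{2}/\f-1/2$ the circles of Section 3 become the integers
$0,1,2,\dots$ Combining the terms with $\lambda=\pm\lambda_{l}$ in
(\ref{phi}), we obtain
\begin{equation}
\Phi_{n}(\eta)=\sum_{l=0}^{n-1}(-1)^{l}u_{l}
\prod_{\substack{0\leq j<n\\ j\neq l}}\frac{s-j}{l-j},\qquad
u_{l}=\sum_{\pm}\frac{\lambda_{l}\pm t}{2\lambda_{l}}\,
\hat{\Psi}(\pm\lambda_{l}\theta). \label{pair}
\end{equation}
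Apply Newton's forward difference formula to the sequence $(-1)^{l}u_{l}$,
with $\eta$ fixed. It shows that $\Phi_{n}(\eta)$ is the sum of the first $n$
terms of a single series, so that by Theorem \ref{T}
\[
\hat{\varphi}(\eta)=\sum_{k=0}^{\infty}(-1)^{k}
\binom{|\eta|^{2}/\f-1/2}{k}\sum_{l=0}^{k}\binom{k}{l}u_{l}.
\]
The truncation error of this series is bounded by (\ref{err}).

Suppose finally that each value $\hat{\Psi}(\pm\lambda_{l}\theta)$ is known up
to an error $\sigma<1$, and let $|\eta|^{2}\leq\f n$. Then $u_{l}$ is known up
to $\sigma\max\{1,t/\lambda_{l}\}\leq\sigma\sqrt{2n}$, and $|s-j|\leq n$ in
(\ref{pair}). Since $n!\geq\sqrt{2\pi n}\,(n/e)^{n}$, the resulting error in
$\Phi_{n}(\eta)$ is at most
\[
\sigma\sqrt{2n}\,\sum_{l=0}^{n-1}\frac{n^{n-1}}{l!\,(n-1-l)!}
=\sigma\sqrt{2n}\;\frac{2^{n-1}n^{n}}{n!}\leq6^{n}\sigma .
\]
The total error is therefore at most $\varepsilon_{n}+6^{n}\sigma$, and with
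inexact data the series should be truncated. For fixed $\f$, $\varphi$ and
$0<\gamma<1$, the choice $n=\lceil\gamma\log_{6}(1/\sigma)\rceil$ recovers
$\hat{\varphi}$ on the disc $|\eta|^{2}\leq\f n$ with error
$O(\sigma^{1-\gamma})$ as $\sigma\rightarrow0$. The Lipschitz stability proved
in \cite{MH} and the classical Riesz basis property recalled in
\cite[Section 8]{Pa} are separate results, which are neither used nor reproved
here.

\begin{thebibliography}{9}
\bibitem{D} P. J. Davis, \textit{Interpolation and Approximation,} Blaisdell,
New York, 1963.

\bibitem{LO} B. Ya. Levin and I. V. Ostrovskii, \textit{On small perturbations
of the set of zeros of functions of sine type,} Math. USSR-Izv. \textbf{14}
(1980), 79--101.

\bibitem{Mar} S. Maretzke, \textit{A uniqueness result for propagation-based
phase contrast imaging from a single measurement,} Inverse Probl. \textbf{31}
(2015), 065003.

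\bibitem{MH} S. Maretzke and T. Hohage, \textit{Stability estimates for
linearized near-field phase retrieval in X-ray phase contrast imaging,} SIAM
J. Appl. Math. \textbf{77} (2017), 384--408.

\bibitem{Pa} V. Palamodov, \textit{A fast method of reconstruction for X-ray
phase contrast imaging with arbitrary Fresnel number,} arXiv:1803.08938
(2018).

\bibitem{Pa2} V. Palamodov, \textit{An analytic method of phase retrieval for
X-ray phase contrast imaging,} J. Fourier Anal. Appl. \textbf{26} (2020),
article 79.

\bibitem{RB} R. Radzyner and P. T. Bason, \textit{An error bound for Lagrange
interpolation of low-pass functions,} IEEE Trans. Inform. Theory \textbf{18}
(1972), 669--671.

\bibitem{TW} L. N. Trefethen and J. A. C. Weideman, \textit{Two results on
polynomial interpolation in equally spaced points,} J. Approx. Theory
\textbf{65} (1991), 247--260.

\bibitem{Y} R. M. Young, \textit{An Introduction to Nonharmonic Fourier
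Series,} Academic Press, New York, 1980.
\end{thebibliography}
\end{document}
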